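# Well-Defined BLOG Models with Quantifiers over an O-minimal Real Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of physical scenes often attach a random quantity to every point of space and then ask whether some point, or every point, has a given property. A variable that answers such a question has uncountably many parents. The BLOG language can express it, but existing well-definedness theorems do not apply, and sampling constraints alone can leave its probability undetermined. This paper extends the split tree theorem of Milch et al. to such models. We add one axiom to the semantics, a form of Gaifman's condition: a true existential statement must have a witness that sampling can find. Quantifiers over the reals may then be nested arbitrarily, provided that the quantified formulas use only o-minimal built-in operations and random functions defined from explicit uniform seeds. In this setting, a model defines a unique distribution if split trees almost surely cover its variables, including randomly selected ones. When there are countably many variables besides the seeds, this condition is also necessary. The condition holds whenever dependencies are evaluated by Borel procedures and form no infinite receding chain. The main step shows that a countable sample is almost surely an elementary substructure of a world on the whole real line.

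## 1 Introduction

A system that reasons about its surroundings must deal with places as well as objects. It may need to know whether some route is unobstructed, or whether every point of a region is visible to a sensor. Such questions quantify over a continuum of random quantities.

BLOG (Milch et al., 2004) can express these questions, since it has real numbers, random functions and first-order formulas. Its central theorem covers much less. It states that a discrete model is well-defined if one *split tree*, an adaptive order for sampling variables, instantiates or determines every variable on every path. Later versions still assume countably many variables (Milch, 2006; Milch et al., 2007). Wu et al. (2018) allow continuous variables and uncountably many of them, but require a fixed well-founded graph and conditional probability distributions (CPDs) that are measurable for the product σ-field. Such a CPD for a real variable depends on only countably many parents. This generally rules out quantifying over the arguments of a random function on the reals, or even evaluating it at a continuous random argument.

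This paper proves a split tree theorem that permits both operations. Sec. 2 illustrates the difficulty with two examples. Sec. 3 defines the semantics, including the witness axiom that we add. Sec. 4 contains the main technical result: a suitable countable sample settles every first-order formula with parameters in the sample, and these answers are all correct in some world whose universe is $\mathbb R$.

Sec. 5 derives the well-definedness theorem (Theorem 2). Compared with the original, it allows continuous values, uncountably many variables, nested real quantifiers, and failure of coverage on a null set. It also has a converse when there are countably many variables besides the seeds. We then show that, for dependencies evaluated by Borel procedures, it suffices to exclude infinite receding chains (Theorem 3). Sec. 6 discusses related work.

Our treatment of quantifiers has two restrictions. First, a random function that occurs under a real quantifier must be defined from uniform seeds, and uniqueness is proved for the model that includes those seeds. Second, the built-in operations under real quantifiers must belong to an o-minimal structure. This allows polynomials, the exponential function and the Gaussian distribution function (Wilkie, 1999). Sec. 5.4 shows that some restriction of this kind is needed for a theorem of ZFC. Outside real quantifiers, arbitrary Borel operations are allowed.

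## 2 Example BLOG Models

### 2.1 Flying Past Jammers

**Example 1.** *A Poisson number of jammers are placed uniformly in the unit square. Each point at distance less than 0.1 from a jammer is blocked with probability 0.5, independently of the other points. Is some east–west line through the square free of blocked points?*

Omitting declarations, we can write the model as follows.

```
#Jammer ~ Poisson[6]();
East(j) ~ Uniform[0,1]();   North(j) ~ Uniform[0,1]();
U(x, y) ~ Uniform[0,1]();
Blocked(x, y) <-> U(x, y) < 0.5
                  & EXISTS Jammer j Near(x, y, East(j), North(j));
Clear <-> EXISTS Real y (0 <= y & y <= 1 & ALL Real x !Blocked(x, y));
```

We call $U$ a *seed function*. Once the jammers are known, the definition of Clear expands to a first-order formula about $U$ with finitely many real parameters.

The dependencies are acyclic, yet no countable sample can show that Clear is false. Some line is always untouched by the sample, and every seed on it might exceed 0.5. The intended meaning is that this coincidence does not occur. Countable additivity cannot enforce that meaning, because there are uncountably many lines.

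### 2.2 A Rough Surface

**Example 2.** *Each real $x$ has an independent standard Gaussian height $H(x)$. It also emits a Gaussian signal with variance 1. The mean of the signal is 1 if $\exists y\,(H(y)=x+H(x))$, and 0 otherwise.*

Here uncountably many CPDs involve a quantifier. We represent such functions as *fields*. A field is an abbreviation $F_i(x)=Q_i(x,U_i(x))$, where $U_i$ is a seed function and $Q_i(x,\cdot)$ is the quantile function of the CPD. The graph of $Q_i$ must be defined by a formula involving the built-in operations, the earlier seed functions, and finitely many real parameters supplied by other variables.

One might hope to handle quantifiers by discarding a fixed set of atypical worlds. But for each fixed $r$, the sentence $\exists y\,(H(y)=r)$ should have probability zero, whereas every world satisfies it for $r=H(0)$. So every world is atypical in some respect.

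## 3 Semantics

### 3.1 Possible worlds

Fix an expansion $\mathcal R$ of the ordered real field in a countable language. We assume that $\mathcal R$ is *o-minimal*: every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. Fix seed functions $U_1,\dots,U_\ell$ of arity $k\ge1$. For a set $A$, let $\operatorname{sites}(A)=\{1,\dots,\ell\}\times A^k$. The *coordinates* of a site $(i,x)$ are the entries of $x$. Basic variables other than seeds are called *ordinary*, and their values are coded as reals.

**Definition 1.** *A model $M$ consists of a standard Borel space $V$ of ordinary variables, a set $\Omega_0\subseteq\mathbb R^V$, and probability functions $\rho^v$ for $v\in V$. A possible world is a pair $\omega=(u,w)$ with $u:\operatorname{sites}(\mathbb R)\to(0,1)$ and $w\in\Omega_0$. Each $\rho^v$ maps worlds to Borel probability measures on $\mathbb R$.*

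We write $\Omega$ for the set of worlds. Because objects may fail to exist, $\Omega_0$ need not be a product. We make the following standing assumption about it.

Each ordinary variable has a default value. For a countable instantiation $\sigma$ of ordinary variables, let $\sigma^0$ be its extension by defaults, and call $\sigma$ *grounded* if $\sigma^0\in\Omega_0$.

**(G)** Groundedness is a Borel property of enumerated instantiations. It holds for the empty instantiation and is preserved by countable increasing unions. If $\sigma$ is grounded and $v\notin\operatorname{vars}(\sigma)$, then for every $u$, the instantiation $(\sigma;v=x)$ is grounded for $\rho^v(u,\sigma^0)$-almost every $x$.

BLOG models satisfy (G), with defaults null for functors and 0 for number variables. Indeed, $\sigma$ is grounded exactly when the objects involved in its non-default assignments exist. Each object's existence is a finite set of lower bounds on number variables. Variables with nonexistent arguments receive their defaults, and CPDs put no mass on nonexistent objects (Milch et al., 2004, Secs. 4.2–4.3).

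A *fact* is a pair $(\varphi,a)$, where $\varphi$ is a first-order formula in the language of $\mathcal R$ and the seed functions, and $a$ is a tuple of real parameters. Its value in $(u,w)$ is 1 if $(\mathcal R,u)\models\varphi(a)$, and 0 otherwise. An *item* is an ordinary variable, a site or a fact. The items form a standard Borel space $I$, and $\omega(e)$ denotes the value of item $e$ in $\omega$.

**Definition 2.** *The event space $\mathcal F$ is the smallest σ-field on $\Omega$ that is closed under lookup: if $T:\Omega\to I$ is measurable, then so is $\omega\mapsto\omega(T(\omega))$.*

This σ-field exists because closure under lookup is preserved by intersections. It makes every term and formula about the seeds measurable, even at random arguments.

### 3.2 Split trees

We describe a tree by saying what it reads next, given the values read so far. A tree may read a fact, but it must predict the fact's value in advance.

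**Definition 3.** *A split tree $A$ consists of a countable ordinal $\alpha$ and, for each $\beta<\alpha$, a Borel map $q_\beta:\mathbb R^\beta\to I$ and a Borel probability kernel $\kappa_\beta$ from $\mathbb R^\beta$ to $\mathbb R$. Its transcript $a=\operatorname{tr}_A(\omega)$ is defined by $a_\beta=\omega(q_\beta(a_{<\beta}))$. When step $\beta$ reads an item for the first time, we require the following:*

- *For a site, $\kappa_\beta$ is uniform on $(0,1)$.*
- *For a fact, $\kappa_\beta$ is a point mass at 0 or 1, called the prediction.*
- *For an ordinary variable $v$, the preceding values support $v$. That is, $\rho^v(\omega)=\kappa_\beta(a_{<\beta})$ for every world $\omega$ whose transcript begins with $a_{<\beta}$.*

A tree can idle by reading the fact $0=0$ and predicting 1. A sequence is *achievable* if it is the transcript of some world. By induction on the steps, $\operatorname{tr}_A$ is $\mathcal F$-measurable.

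The *sampling law* $\mu_A$ is obtained as follows. On reading a new item, draw a uniform seed and output the corresponding quantile of $\kappa_\beta$. On reading an old item, repeat its value.

### 3.3 Declarative semantics

Given a probability measure $P$ on $\mathcal F$, call a tree *reliable* if all its predictions are correct $P$-almost surely.

**Definition 4.** *A probability measure $P$ on $\mathcal F$ satisfies $M$ if the following hold for every reliable split tree $A$.*

*(S) The transcript $\operatorname{tr}_A$ has law $\mu_A$.*

*(W) For every formula $\varphi(x,y)$ and tuple $t$ of real Borel functions of $\operatorname{tr}_A$, there are an extension $A'$ of $A$ by steps that read only sites, and a real Borel function $s$ of $\operatorname{tr}_{A'}$, such that $\exists y\,\varphi(t,y)\to\varphi(t,s)$ holds $P$-almost surely.*

*The model is well-defined if exactly one measure satisfies it.*

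Condition (S) includes the usual BLOG product formula for a finite instantiation in which each variable is supported by its predecessors. To see this, take the tree that follows the instantiation until a value departs from it.

Condition (W) is the added axiom, adapted from Gaifman (1964). It excludes the coincidence in Ex. 1. The difficulty is to show that it can hold for all formulas at once, with quantifiers ranging over all the reals.

## 4 Evaluating Formulas on a Countable Sample

We use the following standard properties of models of the theory of $\mathcal R$ (Pillay & Steinhorn, 1986; van den Dries, 1998). The terms "definable", "dcl" and "independent" in this section refer to the language of $\mathcal R$, without the seed functions.

- **(O1)** The definable closure $\operatorname{dcl}(A)$ is an elementary substructure. Definable closure has the exchange property, so it gives a notion of independence and an additive dimension $\dim(b/A)$.
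- **(O2)** A tuple independent over $A$ lies in the interior of every $A$-definable set that contains it.
- **(O3)** A definable map has only finitely many fibers with nonempty interior.
- **(O4)** Definable subsets of $\mathbb R^n$ are Borel.

We add a symbol for every function definable without parameters. The language remains countable, and the theory of $\mathcal R$ then has quantifier elimination.

### 4.1 Closed substructures

A *seeded structure* is a model $K$ of the theory of $\mathcal R$ together with a map $u:\operatorname{sites}(K)\to(0,1)_K$. It is *standard* if its underlying model is a substructure of $\mathcal R$. For seeded structures, "substructure", $\equiv$ and $\prec$ include the seed functions.

A freshly drawn seed is almost surely not definable from the numbers seen before it. The next definition records this property without referring to an order of sampling.

**Definition 5.** *Let $S$ be a finite set of sites and let $A\subseteq K$. A site $x\in S$ is last in $S$ over $A$ if $u(x)$ is not in the definable closure of $A$, the coordinates of $S$, and the seeds of $S\setminus\{x\}$. The set $S$ is tangled over $A$ if it is nonempty and has no last site.*

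*The structure $K$ is free if no set is tangled over $\emptyset$. A substructure $A$ is closed in $K$, written $A\le K$, if no set of sites outside $\operatorname{sites}(A)$ is tangled over $A$.*

The following observation is immediate from the definition.

**(T)** Suppose $S$ is tangled over $A$ and $\emptyset\ne S'\subseteq S$. If $\operatorname{dcl}(A')$ contains $A$ and the coordinates and seeds of $S\setminus S'$, then $S'$ is tangled over $A'$.

**Lemma 1.** *Let $D$ be a set of sites with no subset tangled over $A$, and let $b$ be a finite tuple. Then some finite $W\subseteq D$ meets every subset of $D$ that is tangled over $A\cup b$.*

*Proof.* Consider $r$ pairwise disjoint subsets of $D$ tangled over $A\cup b$. By repeatedly removing a last site over $A$, order their union as $x_1,\dots,x_n$ so that $u(x_i)\notin\operatorname{dcl}(A_i)$. Here $A_i$ consists of $A$, the coordinates of $x_1,\dots,x_i$, and the seeds of $x_1,\dots,x_{i-1}$.

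If $x_i$ is the final member of one of the $r$ sets, then $u(x_i)\in\operatorname{dcl}(A_i\cup b)$. Additivity gives
$$\dim(b/A_i\cup\{u(x_i)\})=\dim(b/A_i)-1.$$
Since $A_i\cup\{u(x_i)\}\subseteq A_{i+1}$, the number $r$ is at most the length of $b$. Let $W$ be the union of a maximal disjoint family. □

**Lemma 2.** *A structure elementarily equivalent to a free structure is free. If $K$ is free and $K\prec K'$, then $K\le K'$.*

*Proof.* A tangle is witnessed by a formula saying that certain sites are distinct and that each seed is a specified definable function of the parameters, the coordinates and the other seeds. Thus freeness is a set of first-order sentences.

Suppose a set of sites outside $\operatorname{sites}(K)$ is tangled in $K'$ over a finite tuple $b$ from $K$. For every finite $W\subseteq\operatorname{sites}(K)$, the witnessing formula has a solution avoiding $W$ in $K'$, and hence in $K$. This contradicts Lemma 1 with $A=\emptyset$ and $D=\operatorname{sites}(K)$. □

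### 4.2 Rich structures

Freeness says that coincidences do not occur. We also need to say that anything achievable by repeated trials does occur. A trial produces numbers $c_1,\dots,c_m$. Some are chosen by the experimenter, and the others are seeds at sites computed from earlier numbers.

**Definition 6.** *A pattern with real parameter tuple $a$ consists of a nonempty open box $O=O_1\times\dots\times O_m$ with rational endpoints, a set $J\subseteq\{1,\dots,m\}$, and $a$-definable site-valued maps $x_j(c)$ for $j\in J$. We require that $O_j\subseteq(0,1)$ and that $x_j$ has a fixed seed index and depends only on $c_1,\dots,c_{j-1}$. On $O$, the sites $x_j(c)$ must be pairwise distinct, and no $x_j$ may be constant on a nonempty open subset.*

*A standard seeded structure $N$ is rich if it is free and, for every pattern with parameters $a$ in $N$, there are a substructure $C$ containing $a$ and a tuple $c\in O\cap N^m$ such that:*

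1. *$c$ is independent over $C$;*
2. *$u(x_j(c))=c_j$ for each $j\in J$;*
3. *no set of sites outside $\operatorname{sites}(C)\cup\{x_j(c):j\in J\}$ is tangled over $C\cup c$.*

Unused parameters are allowed, so $C$ can be required to contain any given finite subset of $N$.

**Lemma 3.** *Suppose $K\equiv N$ for a rich structure $N$, and $K\le B$. Then $B$ embeds over $K$ as a closed substructure of some $K'\succ K$.*

*Proof.* For each finite tuple $b$ from $B$, let $W(b)$ be given by Lemma 1 with $A=K$ and $D=\operatorname{sites}(B)\setminus\operatorname{sites}(K)$. Add constants for the elements of $B$ and a unary predicate $C$. Consider the first-order theory $\Sigma$ that expresses the following:

- (a) the elementary diagram of $K$;
- (b) the diagram of $B$, written as formulas of $\mathcal R$ and equations $u(x)=y$;
- (c) $C$ is a substructure containing $K$;
- (d) every tuple from $B$ that is independent over $K$ is independent over $C$;
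- (e) for each $b$, no set of sites outside $\operatorname{sites}(C)\cup W(b)$ is tangled over $C\cup b$.

We first show that any model $K'$ of $\Sigma$ suffices. By (a) and (b), $K\prec K'$ and $B\subseteq K'$. Suppose a set $S$ outside $\operatorname{sites}(B)$ is tangled over a finite tuple $b$ from $B$. By (T) and (e), $S\subseteq\operatorname{sites}(C)$, so its coordinates and seeds lie in $C$.

By (d), $\dim(b/K\cup Y)=\dim(b/K)$ for every $Y\subseteq C$. Additivity then shows that an element of $C$ lying in $\operatorname{dcl}(K\cup Y\cup b)$ already lies in $\operatorname{dcl}(K\cup Y)$. So $S$ is tangled over $K$, contrary to Lemma 2. Hence $B\le K'$.

It remains to satisfy an arbitrary finite $\Sigma_0\subseteq\Sigma$. We will do so in $N$. Choose a finite $X\subseteq\operatorname{sites}(B)\setminus\operatorname{sites}(K)$ containing the sets $W(b)$ used in $\Sigma_0$ and all sites outside $\operatorname{sites}(K)$ whose seed equations occur in $\Sigma_0$. Let $e$ list the elements of $B\setminus K$ that occur in $\Sigma_0$, in the tuples $b$ used there, or as coordinates or seeds of $X$.

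Since $K\le B$, we can order $X$ so that each site is last over $K$ among itself and its predecessors. Go through $X$ in this order, listing each site's coordinates and then its seed. Then list the rest of $e$. Keep each entry that is independent of its predecessors over $K$. This gives a basis $c=(c_1,\dots,c_m)$ of $e$ over $K$ that includes every seed of $X$. Let $J$ be the positions of those seeds.

For a sufficiently long tuple $a$ from $K$, we have $e=g(a,c)$, and the site with seed $c_j$ is $x_j(a,c_{<j})$. Here $g$ and $x_j$ are definable without parameters. Include in $a$ all elements of $K$ mentioned so far. Enlarging $a$ further if necessary, let $\theta(a,z)$ be a formula of $\mathcal R$ asserting the following, with $g(a,z)$ in place of $e$:

- the formulas of $\mathcal R$ from (b) that occur in $\Sigma_0$;
- the equations identifying $z$ and the coordinates of each $x_j(a,z)$ with the appropriate entries of $(a,g(a,z))$;
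- one defining equation for each instance in which an entry of $e$ is definable from $K$ and a subtuple of $e$;
- that $0<z_j<1$ for $j\in J$, that the sites $x_j(a,z)$ are distinct, and that no $x_j(a,\cdot)$ is constant near $z$.

The tuple $c$ satisfies $\theta(a,z)$. For the last requirement, (O3) shows that a value taken by $x_j(a,\cdot)$ on an open set belongs to $\operatorname{sites}(K)$, whereas $X$ is disjoint from that set. By (O2), $\theta(a,\cdot)$ has nonempty interior. This is a statement about $a$ in the language of $\mathcal R$, so it holds in $K$.

Since $K\equiv N$, choose $a'$ in $N$ satisfying this statement and the sentences of (a) and (b) in $\Sigma_0$ that concern only $K$. A rational box inside $\theta(a',\cdot)$ gives a pattern. Take $C$ and $c'$ from the richness of $N$, and interpret $a$ and $e$ as $a'$ and $e'=g(a',c')$. The required sentences of (a), (b) and (c) now hold.

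Every dependence in $e$ over $K$ also holds in $e'$ over $C$. Conversely, a basis of $e$ has $m$ entries, and the corresponding entries of $e'$ span $c'$ over $C$. Since $\dim(c'/C)=m$, they are independent. Thus $e$ over $K$ and $e'$ over $C$ have exactly the same dependences. In particular, the required sentences of (d) hold.

Finally, suppose $S$ violates a sentence of (e) in $\Sigma_0$, for the tuple $b$. By (T) and Def. 6(3), $S$ lies within the copy of $X$. The corresponding subset of $X$ avoids $W(b)$. It is tangled over $K\cup b$, because the dependences are the same. This contradicts the choice of $W(b)$. So $\Sigma_0$ is satisfiable, and compactness completes the proof. □

**Theorem 1.** *Over the o-minimal structure $\mathcal R$, if $N$ and $K$ are rich and $N\le K$, then $N\prec K$.*

*Proof.* Alternate applications of Lemma 3 give a chain
$$N=N_0\le K=K_0\le N_1\le K_1\le\cdots$$
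with $N_i\prec N_{i+1}$ and $K_i\prec K_{i+1}$. Its union is an elementary extension of both $N$ and $K$. □

### 4.3 Sampling a rich structure

We build structures by listing numbers and assigning seeds in a well-ordered sequence. A site's coordinates are listed before its seed. The *novelty rule* requires each seed to lie outside the definable closure of all numbers listed earlier. Under this rule, the most recently seeded member of a finite set of sites is last in that set, over all numbers listed before its seed.

To *close off* a list is to keep assigning seeds to unseeded sites whose coordinates are definable from the list, until none remain. The definable closure of the resulting list is a seeded structure. Closing off does not increase an infinite cardinality.

**Lemma 4.** *Every countable rich structure $N$ is an elementary substructure of $(\mathcal R,u)$ for some $u$.*

*Proof.* Enumerate the reals and the patterns in order type $2^{\aleph_0}$. Start with $N$. At each stage, list the next real and the parameters of the next pattern, and close off to obtain $C$. Choose $c\in O$ independent over $C$. List its entries in order, setting $u(x_j(c))=c_j$ for $j\in J$, and close off again.

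The sites $x_j(c)$ are distinct. They lie outside $\operatorname{sites}(C)$, since otherwise (O2) would make $x_j$ constant near $c$. Fewer than $2^{\aleph_0}$ numbers have been listed at any stage, so all choices can be made to obey the novelty rule.

The final structure has universe $\mathbb R$. By the novelty rule and the freeness of $N$, it is free, it satisfies Def. 6(3) for each pair $C,c$, and $N$ is closed in it. Apply Theorem 1. □

We now carry out a similar construction with seeds that are drawn at random. A *plan* is a sequence, of countable ordinal length, of Borel maps that choose an item from the plan's own previous answers. The answer is that item's entry in a table of seeds. If there is no entry, a uniform seed is drawn and stored. Sampling a split tree amounts to running a plan and converting its answers to quantiles.

Several plans can be run in succession on one table. The following lemma is proved in Appendix A.

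**Lemma 5.** *The joint law of the answers of two plans does not depend on which is run first. In particular, running other plans first does not change the law of a plan's answers.*

Call a plan *complete* if, outside a Borel null set, the sites it reads and their seeds form a countable rich structure $N$. The queries enumerate $N$, so truth in $N$ is a Borel function of the answers.

**Lemma 6.** *Given a plan and countably many real Borel functions of its answers, there is a complete extension whose structure contains their values. The added steps read only sites. They depend only on those values and on the sites read and their seeds.*

*Proof.* List the coordinates and seeds of the sites read by the plan, in order. Then list the given values and close off, drawing seeds from the table. The novelty rule holds almost surely at every draw, because the definable closure of a countable set is countable.

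Now perform stages $1,2,\dots$. A possible pattern can be named by its box, its function symbols, and terms for its parameters in specified positions of the list. There are countably many names. Fix a schedule that visits each name infinitely often after its parameters are available.

Let $C$ be the structure at the start of a stage. If the scheduled name denotes a pattern, try to construct $c$ one entry at a time:

- For $j\notin J$, choose $c_j\in O_j$ outside the definable closure of the list.
- For $j\in J$, let $c_j$ be the seed at $x_j(c)$. Abandon the trial if $c_j\notin O_j$.

Close off after every trial. These operations are Borel, by (O4) and the usual diagonal construction of a point outside a given sequence. Unused steps reread a site.

As in Lemma 4, each site read during a trial is new. So the trial succeeds with conditional probability $\prod_{j\in J}|O_j|>0$. Almost surely every pattern eventually has a successful trial, and the novelty rule then gives richness. □

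**Lemma 7.** *If two complete plans are run on one table, their structures almost surely agree on all formulas with parameters in both.*

*Proof.* Call the plans $A$ and $B$, and let $D$ be a complete extension of their concatenation. Run $B$ first and then $D$. By Lemma 5, $D$ has its usual law, and its copy of $B$ repeats the earlier answers.

Every site of $N_D$ outside $\operatorname{sites}(N_B)$ is seeded after all of $N_B$ has been listed. The novelty rule holds almost surely, so $N_B\le N_D$, and Theorem 1 gives $N_B\prec N_D$. This is a Borel property of the answers of $D$, so it also holds almost surely when $D$ is run alone. The same argument gives $N_A\prec N_D$. □

## 5 Well-Defined BLOG Models

### 5.1 Sound trees

Reliability was defined relative to a measure $P$. We can now replace it by a property of the tree alone. By Lemma 6, any split tree has a *completion*: an extension by site-reading steps whose plan is complete. Its structure can be made to contain any countably many real Borel functions of the original transcript.

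**Definition 7.** *A split tree is sound if its predictions are almost surely true in the structure of a completion that contains all their parameters.*

By Lemmas 5 and 7, any complete plan run on the same table gives the same verdict, provided its structure contains the parameters.

A sound tree stays sound when we add steps that read sites or supported variables. It can also be soundly extended to read any fact selected by its transcript: take a completion containing the parameters, and predict the truth value in its structure.

**Lemma 8.** *The concatenation $A$ of countably many sound trees $A_n$ is a sound tree. Under $\mu_A$, its $n$th block has law $\mu_{A_n}$. Outside a Borel $\mu_A$-null set, every sequence is achievable.*

*Proof.* In the concatenation, each block computes its queries and kernels from its own values. This clearly satisfies Def. 3.

Run the plans of the $A_n$ on one table, with each tree converting seeds to values by its own kernels. Their laws are $\mu_{A_n}$ by Lemma 5. Extend the combined plan to a complete plan whose structure $N$ contains the parameters of all facts read. Almost surely all predictions are true in $N$. By Lemma 4, they are then true in some $(\mathcal R,u)\succ N$.

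We show by induction on the steps that, almost surely, the values assigned to ordinary variables form a consistent, grounded instantiation $\sigma$. Limit steps follow from (G). At any other step, the world $\omega=(u,\sigma^0)$ reproduces all the transcripts so far. So if a block reads an ordinary variable $v$ for the first time, its kernel is $\rho^v(\omega)$.

If an earlier block has read $v$, then that block's kernel was also $\rho^v(\omega)$. The shared seed gives the same value.

Otherwise, (G) shows that the kernel is almost surely concentrated on values that keep $\sigma$ grounded. This is a Borel property of the past and does not refer to the choice of $u$. The seed is new, so groundedness is preserved almost surely.

There are countably many steps, so almost surely one world reproduces all the blocks. They therefore agree on shared items and coincide with the run of $A$ on these seeds. All three claims follow. □

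**Lemma 9.** *A probability measure $P$ on $\mathcal F$ satisfies $M$ if and only if $\operatorname{tr}_A$ has law $\mu_A$ for every sound tree $A$.*

*Proof.* We first show that either condition implies the following.

(∗) *If $A$ is both sound and reliable, then every completion of $A$ has its sampling law, and its structure $N$ satisfies $N\prec(\mathcal R,u)$ for $P$-almost every world $(u,w)$.*

Suppose $P$ satisfies $M$. Site-reading extensions of $A$ are reliable, so they have their sampling laws. Start with $N_0=N$. Given $N_n$, apply (W) successively to each formula and each tuple of positions in the enumeration of $N_n$. Then take a completion whose structure $N_{n+1}$ contains all the witnesses. By Lemma 7, $N_0\prec N_1\prec\cdots$ almost surely. The union is elementary in $(\mathcal R,u)$ by the Tarski–Vaught test. This proves (∗).

Suppose instead that all sound trees have their sampling laws. Extend the completion by reading every fact with parameters in $N$ and predicting its truth value in $N$. This tree is sound, so its predictions hold $P$-almost surely. Again (∗) follows.

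Next, (∗) implies that soundness and reliability coincide. Suppose the part of a tree before step $\beta$ has both properties. Complete that part so that $N$ contains the parameters of any fact read at step $\beta$. By (∗), the $P$-probability of a wrong prediction at that step equals the sampling probability that the prediction is wrong in $N$. So there can be no first step at which one property fails and the other holds.

Thus, given (∗), condition (S) is equivalent to the condition in the lemma. Also (∗) gives (W): take a completion containing $t$, and let $s$ be the first witness in its structure, or 0 if there is none. □

### 5.2 The split tree theorem

When there are uncountably many variables, we must reach variables selected at random as well as fixed ones.

**Definition 8.** *A sound tree $A$ determines a function on $\Omega$ if that function equals a Borel function of $\operatorname{tr}_A(\omega)$ whenever $\operatorname{tr}_A(\omega)$ lies outside some fixed Borel $\mu_A$-null set. A reference is a Borel map $t$ from the transcripts of a sound tree $A$ to $I$. It is covered if some sound extension of $A$ determines $\omega\mapsto\omega(t(\operatorname{tr}_A(\omega)))$.*

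**Theorem 2.** *Let $M$ be a model over the o-minimal structure $\mathcal R$ that satisfies (G).*

1. *If every reference is covered, then $M$ is well-defined in the sense of Def. 4.*
2. *If $V$ is countable, then $M$ is well-defined if and only if a single sound split tree determines all the ordinary variables.*

*Proof.* (1) Let $\mathcal H$ consist of the sets $E\subseteq\Omega$ for which there are a sound tree $A$ and Borel sets $H,Z$ with
$$\mu_A(Z)=0,\qquad E\,\triangle\,\operatorname{tr}_A^{-1}(H)\subseteq\operatorname{tr}_A^{-1}(Z).$$
For such a set, put $P(E)=\mu_A(H)$.

By Lemma 8, countably many such descriptions can be transferred to a single sound tree without changing their probabilities. So $\mathcal H$ is a σ-field. Almost every sequence for that tree is achievable. Hence two descriptions of the same set differ by a null set, and descriptions of disjoint sets have a null intersection. It follows that $P$ is unambiguous and countably additive.

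Let $T:\Omega\to I$ be $\mathcal H$-measurable. Embed $I$ as a Borel subset of $\{0,1\}^{\mathbb N}$, and describe all the bits of $T$ using one sound tree. Outside a null set of transcripts, $T$ then equals a reference. This reference is covered, so $\omega(T(\omega))$ is $\mathcal H$-measurable. Thus $\mathcal H$ is closed under lookup and contains $\mathcal F$.

By Lemma 9, the restriction of $P$ to $\mathcal F$ satisfies $M$. The same lemma shows that any satisfying measure assigns $\mu_A(H)$ to an event described by $A$ and $H$. This proves uniqueness.

(2) Suppose one sound tree determines all the ordinary variables. Given a reference, append this tree to the reference's tree. Then read the referenced item if it is a site or a fact. The reference is covered, so part (1) applies.

Conversely, suppose $P$ is the unique measure satisfying $M$. For each $v\in V$, choose sound trees whose probabilities of reading $v$ approach the supremum over all sound trees. Let $A$ be the concatenation of all these trees. For any sound $B$, almost surely every ordinary variable read by $B$ is read by $A$. Otherwise their concatenation would exceed one of the suprema.

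The set $\Omega_0$ is Borel by (G). Consider the analytic set of sequences for $A$ whose ordinary values have at least two extensions in $\Omega_0$. If this set is null, then outside a Borel null set the extension exists and is unique. Its graph is Borel, so it is a Borel function of the transcript, as required.

Otherwise, the Jankov–von Neumann selection theorem (Kechris, 1995, Theorem 18.1) gives a Borel set $H$ of positive measure and Borel maps $f_0,f_1:H\to\Omega_0$ that select different extensions everywhere on $H$. Let $\Psi_i$ replace the ordinary part of $\omega$ by $f_i(\operatorname{tr}_A(\omega))$ when $\operatorname{tr}_A(\omega)\in H$, and leave $\omega$ unchanged otherwise.

Each $\Psi_i$ is measurable, because the σ-field $\{E:\Psi_i^{-1}(E)\in\mathcal F\}$ is closed under lookup. It changes no seed, no fact, and no variable read by $A$. So it almost surely preserves the transcript of each sound tree. By Lemma 9, both images of $P$ satisfy $M$. But the event that $\operatorname{tr}_A\in H$ and $w=f_0(\operatorname{tr}_A)$ has probability $\mu_A(H)$ under one image and 0 under the other. This contradicts uniqueness. □

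The original theorem is a special case. Given a model with countably many discrete variables, adjoin an unused seed function. A covering tree in the sense of Milch et al. (2004) reads no facts except when idling, so it is sound, and part (2) applies.

### 5.3 Receding chains and symbol graphs

We now give a condition that can be checked from the dependencies. Say that $M$ has *Borel evaluation procedures* if there is a countable ordinal $\gamma$ such that each $\rho^v(\omega)$ is computed by reading a $\gamma$-sequence of items. Each item must be a Borel function of $v$ and the preceding values, and $\rho^v(\omega)$ must be a Borel function of $v$ and all the values. The ordinary variables read are the *active parents* of $v$ in $\omega$. Reading a fact counts as one step, although the fact may depend on uncountably many seeds.

**Theorem 3.** *Let $M$ be as in Theorem 2, with Borel evaluation procedures. Suppose no world has an infinite sequence $v_0,v_1,\dots$, with repetitions allowed, in which each $v_{n+1}$ is an active parent of $v_n$. Then $M$ is well-defined.*

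*Proof.* Let $t$ be a reference for a sound tree $A$. An *address* is a finite sequence of ordinals below $\gamma$. For a transcript of an extension of $A$, define recursively:

- The empty address is *identified* with the item $t$.
- An address is *settled* if it is identified and its item has been read.
- The address $(s,\beta)$ is identified if $s$ is identified with an ordinary variable $v$ and every $(s,\beta')$ with $\beta'<\beta$ is settled. Its item is the one that the procedure for $v$ reads at step $\beta$.

These are Borel conditions, and there are countably many addresses. By Lemma 8, one sound extension $B$ maximizes the probability of settling each address simultaneously. To obtain it, concatenate trees approaching each supremum.

Almost surely, $B$ settles every identified address whose item is a site or a fact. It also settles every identified address $s$ for which all $(s,\beta)$ are settled, since the variable at $s$ is then supported. If either statement failed, a sound extension could read the missing item and increase one of the probabilities.

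Outside a null set, therefore, every identified but unsettled address names an ordinary variable and has an unsettled child. Its least unsettled child is identified. If the empty address were unsettled, we would obtain an infinite sequence of active parents in any world achieving the transcript. Almost every transcript is achievable, so $B$ almost surely reads $t$. Apply Theorem 2(1). □

The *symbol graph* of Milch et al. (2004) records which random functions and number statements depend on which others. That report proposes acyclicity of this graph as a sufficient condition, but notes that its proof would also need finite parent sets. Under Def. 4, they are not needed.

**Corollary 1.** *Consider a BLOG model with Borel built-in functions and CPDs, and with fields defined over $\mathcal R$ as in Sec. 2.2. Suppose that, outside facts, quantifiers and set expressions range only over types with countably many potential objects. If the symbol graph is acyclic, the model is well-defined.*

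*Proof.* Evaluate a statement by recursion on its syntax. For a quantifier or set expression, enumerate the potential objects and read the number variables that establish their existence. Read each fact in one step after evaluating its parameters. Obtain the value of a field from the facts comparing it with each rational. This is a Borel procedure of countable length. Active parents belong to proper ancestors in the finite symbol graph, so Theorem 3 applies. □

Both of our examples are well-defined by Theorem 3. In Ex. 1, Clear is certainly true if the intervals $(\text{North}(j)-0.1,\ \text{North}(j)+0.1)$ fail to cover $[0,1]$. If they do cover it, take the witness line supplied by (W), and read infinitely many new seeds where it crosses a jammer's disc. Almost surely one is below 0.5. So the probability of Clear is exactly the probability that the intervals leave a gap.

We should also check that fields have their intended CPDs. The quantile function of $F_i(t)$ is determined by countably many facts about earlier seed functions, so the following suffices.

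**Proposition 1.** *Let $P$ satisfy $M$, and let $t$ be a tuple of Borel functions of the transcript of a sound tree $A$. Condition on that transcript and on countably many facts, selected by it in a Borel way, that mention only $U_1,\dots,U_{i-1}$. On the event that $A$ has not read the site $(i,t)$, the seed $U_i(t)$ is conditionally uniform.*

*Proof.* For $i=1$, the facts are Borel functions of the transcript by (O4). For $i>1$, apply Lemma 6 to $U_1,\dots,U_{i-1}$ alone. This gives a rich structure $N'$ containing the parameters, without reading any further site of $U_i$.

A subsequent completion for all the seed functions gives a structure $N$. Its reduct to $U_1,\dots,U_{i-1}$ is rich, directly from Def. 6, and $N'$ is closed in that reduct by the novelty rule. By Theorem 1, it is therefore sound to predict the facts from $N'$ alone.

In either case, a sound extension reads the facts and then reads $(i,t)$ as a new site. Apply Lemma 9. □

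### 5.4 The role of o-minimality

The restriction on built-in operations cannot simply be removed, even by adding a predicate for the integers.

**Proposition 2.** *Assume Gödel's axiom of constructibility, and replace $\mathcal R$ by $(\mathbb R,<,+,\cdot,\mathbb Z)$. Then no measure satisfies the model that consists of one seed function alone.*

*Proof.* Let $W$ be the set of pairs $(x,y)$ such that $y$ codes a well-ordering of $\mathbb N$ of some type $\alpha$, and $x$ belongs to the constructible level $L_\alpha$. This set is coanalytic (see Jech, 2003, Ch. 25), so it is definable with parameters in the enlarged structure. By assumption, every $x$ has such a $y$.

Let $X$ be the seed at a fixed site. Condition (W) gives a random variable $s$ with $(X,s)\in W$ almost surely. Coanalytic sets are universally measurable, so $W$ contains a Borel set carrying the law of $(X,s)$. Its second projection is an analytic set of codes for well-orderings. By the boundedness theorem (Kechris, 1995, Sec. 31), their types are bounded by a countable ordinal $\alpha$. Then $X$ lies almost surely in the countable set $L_\alpha$, contrary to (S). □

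Thus, if ZFC is consistent, it does not prove Theorem 3 for arbitrary Borel operations under real quantifiers.

## 6 Related Work

Support, split trees and symbol graphs are due to Milch et al. (2004). Their conditions for contingent Bayesian networks exclude active cycles, infinite receding chains and infinite active parent sets (Milch et al., 2005). Theorem 3 drops the last condition, as well as discreteness and countability. Wu et al. (2018) allow infinite parent sets in a fixed well-founded graph. They also allow arbitrary measurable value spaces and index sets of any cardinality, which we do not. Their theorem does not cover contingent cycles or CPDs like that of Clear.

Sampling a function's values on demand is known as stochastic memoization. Kaddar and Staton (2023) establish its independence of evaluation order for a restricted language with a non-enumerable type. Lemma 5 is a version of that property, used here as a tool. Memoization alone gives no meaning to quantifiers over the type.

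Condition (W) follows Gaifman (1964), with sampled witnesses in place of constant symbols. It also resembles the fullness axiom of Keisler (1999). Koponen (2020) eliminates quantifiers asymptotically in lifted Bayesian networks over large finite domains.

The strategy of Sec. 4, using closed substructures and extension properties, comes from Hrushovski (1993) and the treatment of sparse random graphs by Baldwin and Shelah (1997). Related expansions of o-minimal structures include generic predicates (Chatzidakis & Pillay, 1998) and dense independent sets (Dolich et al., 2016). Our contribution is to identify the corresponding conditions for real-valued white noise, prove Theorem 1 for them, and use it to construct distributions over worlds on the real line.

## 7 Conclusions

Under the witness axiom, the split tree method extends to BLOG models with nested real quantifiers over seeded, o-minimally defined random functions. With countably many ordinary variables, almost sure coverage by a sound tree characterizes well-definedness exactly.

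Two questions remain open here. We have not characterized the distribution of the fields without reference to their seeds. Also, our trees read infinitely many seeds to settle a fact, so they do not give an inference algorithm with finite time per sample.

## A Technicalities of Sampling

*Proof of Lemma 5.* Write $(A;B)$ for running $A$ and then $B$. We prove the claim for every countable initial table, by induction on the pair of lengths. It is trivial if either plan is empty.

First suppose $A$ has one step, which reads a fixed item $v$. We may assume $v$ is not in the table. Supply $A$ with a uniform variable $\xi$, and step $\beta$ of $B$ with an independent uniform variable $\eta_\beta$, each to be used if the item is new. Let $\tau$ be the first step at which $B$ reads $v$, if there is one. Exchanging $\xi$ and $\eta_\tau$ turns the run of $(A;B)$ into that of $(B;A)$. The exchange preserves the product measure, because each of the countably many events $\{\tau=\beta\}$ depends only on $\eta_{<\beta}$.

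Next suppose $A$ consists of $A'$ followed by one step $q$. By induction, $(B;A';q)$ and $(A';B;q)$ have the same law, since the table before $q$ is the same function of the answers in both. Given the answers of $A'$, the step $q$ reads a fixed item. By the first case it can be moved before $B$. The case where $B$ has successor length is symmetric.

Finally, suppose both lengths are limits. Let $A'$ and $B'$ be proper initial segments. Later steps do not affect earlier answers. Using this and the induction hypothesis, the answers of $A'$ and $B'$ have the same joint law in each of
$$(A;B),\ \ (A;B'),\ \ (B';A),\ \ (B';A'),\ \ (A';B'),\ \ (A';B),\ \ (B;A'),\ \ (B;A).$$
Events depending on such initial segments form an algebra that generates the product σ-field. So the full joint laws agree. □

## References

Baldwin, J. T., & Shelah, S. (1997). Randomness and semigenericity. *Trans. Amer. Math. Soc., 349*, 1359–1376.

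Chatzidakis, Z., & Pillay, A. (1998). Generic structures and simple theories. *Ann. Pure Appl. Logic, 95*, 71–92.

Dolich, A., Miller, C., & Steinhorn, C. (2016). Expansions of o-minimal structures by dense independent sets. *Ann. Pure Appl. Logic, 167*, 684–706.

Gaifman, H. (1964). Concerning measures in first order calculi. *Israel J. Math., 2*, 1–18.

Hrushovski, E. (1993). A new strongly minimal set. *Ann. Pure Appl. Logic, 62*, 147–166.

Jech, T. (2003). *Set theory*. Springer. 3rd edition.

Kaddar, Y., & Staton, S. (2023). A model of stochastic memoization and name generation in probabilistic programming: Categorical semantics via monads on presheaf categories. arXiv:2309.09467.

Kechris, A. S. (1995). *Classical descriptive set theory*. Springer.

Keisler, H. J. (1999). Randomizing a model. *Adv. Math., 143*, 124–158.

Koponen, V. (2020). Conditional probability logic, lifted Bayesian networks and almost sure quantifier elimination. arXiv:2004.01649.

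Milch, B. (2006). *Probabilistic models with unknown objects*. Doctoral dissertation, UC Berkeley. Report UCB/EECS-2006-174.

Milch, B., Marthi, B., Russell, S., Sontag, D., Ong, D. L., & Kolobov, A. (2004). *BLOG: Probabilistic models with unknown objects*. Report dated December 13, UC Berkeley.

Milch, B., Marthi, B., Russell, S., Sontag, D., Ong, D. L., & Kolobov, A. (2007). BLOG: Probabilistic models with unknown objects. In *Introduction to statistical relational learning*. MIT Press.

Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D. L., & Kolobov, A. (2005). Approximate inference for infinite contingent Bayesian networks. *Proc. 10th AISTATS*.

Pillay, A., & Steinhorn, C. (1986). Definable sets in ordered structures I. *Trans. Amer. Math. Soc., 295*, 565–592.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math., 5*, 397–421.

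Wu, Y., Srivastava, S., Hay, N., Du, S. S., & Russell, S. (2018). Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. *Proc. 35th ICML*. arXiv:1806.02027.
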